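# SHARP RATES FOR A DISCREPANCY PRINCIPLE IN LAVRENTIEV REGULARIZATION UNDER A CENTER-TYPE LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George (2014) studied Tautenhahn's discrepancy principle for Lavrentiev regularization under a center-type Lipschitz condition with constant $K_0$, assuming $q:=K_0\|x_0-\hat x\|<2/9$. We determine what the center-type condition gives for every $q$, for monotone operators with a bounded continuous derivative. If $q<1$, all roots of the discrepancy equation give the optimal order. Under a Hölder source condition of order $p\in(0,1]$ at $x_0$, the exact worst-case exponent of convergence, over all such operators and all roots, is $p/(1+p)$ for $q<1$, $p/\min\{1+3p,2\}$ for $q=1$, and $p/2$ for $q>1$. We also find the exact exponents when the derivative is Hölder or Lipschitz continuous.

*Mathematics Subject Classification:* 65J15, 65J20, 47J06, 47H05.

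*Keywords:* Lavrentiev regularization, monotone operator, center-type condition, discrepancy principle, lower bounds.

## 1. Introduction

Let $X$ be a real Hilbert space and let $U=U(x_0,r)$ be the open ball of radius $r$ about an initial guess $x_0$. This paper concerns the ill-posed equation

$$F(x)=y,\tag{1.1}$$

where $F:U\to X$ is monotone, that is, $\langle F(u)-F(u'),u-u'\rangle\ge0$ for $u,u'\in U$. A solution $\hat x$ is to be recovered from data with $\|y^\delta-y\|\le\delta$. Lavrentiev's method approximates it by the solution $x_\alpha^\delta$ of

$$F(x)+\alpha(x-x_0)=y^\delta.\tag{1.2}$$

Tautenhahn [10] proposed to take for $\alpha$ a root of

$$d(\alpha):=\big\|\alpha\big(F'(x_\alpha^\delta)+\alpha I\big)^{-1}\big(F(x_\alpha^\delta)-y^\delta\big)\big\|=c\delta.\tag{1.3}$$

We fix $c>1$ throughout. For linear operators this is the rule of Raus, which is known to be order optimal [7] and quasi-optimal (see [8, Section 3]).

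For nonlinear $F$, Tautenhahn [10] and Mahale and Nair [6] obtained optimal rates using the two-point condition

$$[F'(x)-F'(u)]v=F'(u)P(x,u,v),\qquad\|P(x,u,v)\|\le K\|x-u\|\,\|v\|.\tag{1.4}$$

Argyros and George [1] required (1.4) only for $x=x_0$, with a constant $K_0$, and placed the source condition at $x_0$. Their main theorem [1, Theorem 3.9] asserts the optimal order for a root of (1.3) under an additional resolvent inequality and the restriction

$$q:=K_0\|x_0-\hat x\|<2/9.$$

Later work treats the error under conditions at the solution [3, 5] and other parameter choices [4, 5, 9]. We know of no earlier result showing that any restriction on $q$ is needed for (1.3).

We ask how large $q$ may be when (1.4) is known only at the center, and what rate remains beyond that value. The answer is that the threshold is $q=1$. For $\hat x-x_0\in R(F'(x_0)^p)$ with $0<p\le1$, the table gives the largest $\varkappa$ such that $\|x_\alpha^\delta-\hat x\|=O(\delta^\varkappa)$ for all roots of (1.3) and all monotone $F$ satisfying the center-type condition.

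| | $q<1$ | $q=1$ | $q>1$ |
|---|---|---|---|
| $F'$ bounded and continuous | $\frac p{1+p}$ | $\max\{\frac p{1+3p},\frac p2\}$ | $\frac p2$ |
| $F'$ Lipschitz continuous | $\frac p{1+p}$ | $\max\{\frac p{1+3p},\frac{2p}{3+p}\}$ | $\frac{2p}{3+p}$ |

There is no such threshold under (1.4), as Remark 3.3 shows. So for $p<1$, passing to the center-type condition changes the order of convergence itself. That condition controls $F'(u)$ from above only where $K_0\|u-x_0\|<1$. At the edge of this region and beyond it, a narrow peak of $F'$ can create extra roots of (1.3) that are much too large.

Section 2 contains the assumptions and two auxiliary estimates. Section 3 proves the upper bounds and states the main result, Theorem 3.4. The matching examples are built in Section 4. There we also show that, for each $q>1$, the optimal order can fail even when all other hypotheses of [1] hold.

## 2. Assumptions and preliminary results

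We write $A_0=F'(x_0)$, $\rho=\|\hat x-x_0\|$, and $T+\alpha$ for $T+\alpha I$.

**Assumption 2.1.**

1. $F$ is monotone and continuously Fréchet differentiable on $U$, and $0<\rho<r$.
2. There is $K_0>0$ such that for each $u\in U$ and $v\in X$ some $\phi\in X$ satisfies
$$[A_0-F'(u)]v=F'(u)\phi,\qquad\|\phi\|\le K_0\|u-x_0\|\,\|v\|.$$
3. There are $L\ge0$ and $\nu\in[0,1]$ with $\|F'(u)-F'(u')\|\le L\|u-u'\|^\nu$ for $u\ne u'$ in $U$.

For $\nu=0$, part (3) only says that $F'$ is bounded. In all cases $N:=\sup_U\|F'\|$ is finite.

The additional inequality in [1, Assumption 2.1(3)] is

$$\big\|(F'(u)+\alpha)^{-1}F'(x_0+t(u-x_0))\big\|\le1\qquad(u\in U,\ 0\le t\le1,\ \alpha>0).\tag{2.1}$$

It does not follow from monotonicity: it fails for $F(x)=\exp(x)-1$ with $x_0=0$. We do not assume it, but return to it in Example 4.3.

**Assumption 2.2.** $\hat x-x_0\in\overline{R(A_0)}$.

Both assumptions are in force in Sections 2 and 3. There $C$ denotes constants that may depend on the problem and on $c$, but not on $\delta$, $y^\delta$ or the regularization parameters.

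Each $T=F'(u)$ is monotone, so

$$\|\alpha(T+\alpha)^{-1}\|\le1,\qquad\|(T+\alpha)^{-1}T\|\le1.\tag{2.2}$$

The identity $\beta(T+\beta)^{-1}(T+\alpha)=\beta+(\alpha-\beta)\beta(T+\beta)^{-1}$ then gives

$$\beta\|(T+\beta)^{-1}h\|\le\alpha\|(T+\alpha)^{-1}h\|\qquad(0<\beta\le\alpha,\ h\in X).\tag{2.3}$$

As in [3], we measure smoothness by a linear bias. Put

$$b(\alpha)=\|\alpha(A_0+\alpha)^{-1}(\hat x-x_0)\|,\qquad\omega(t)=\inf_{\beta>0}\{b(\beta)+t/\beta\}.$$

Both functions are nondecreasing. They tend to $0$ at $0$ by (2.2) and Assumption 2.2.

The general source condition of [1, Assumption 2.3], with source function $\varphi$, implies $b\le\varphi$. Then $\omega(\delta)\le2\psi^{-1}(\delta)$ for small $\delta$, where $\psi(\lambda)=\lambda\varphi^{-1}(\lambda)$. Thus an error $O(\omega(\delta))$ is of optimal order in the sense of [1].

If $\hat x-x_0\in R(A_0^p)$ with $0<p\le1$, then $b(\alpha)=O(\alpha^p)$ as $\alpha\to0$ [8, Proposition 2.1]. Since $b\le\rho$, in this case

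$$b(\alpha)\le C\alpha^p,\qquad\omega(t)\le Ct^{p/(1+p)}\qquad(\alpha,t>0).\tag{2.4}$$

Fix a maximal monotone extension $\tilde F$ of $F$. It agrees with $F$ on $U$, because $F$ is continuous and $U$ is open. By Minty's theorem [2], the inclusion $g\in\tilde F(x)+\alpha(x-x_0)$ has a unique solution $R_\alpha(g)$ for each $g\in X$, and $R_\alpha$ is Lipschitz with constant $1/\alpha$.

We set $x_\alpha^\delta=R_\alpha(y^\delta)$ and $x_\alpha=R_\alpha(y)$. Monotonicity gives $\langle x_\alpha-x_0,x_\alpha-\hat x\rangle\le0$. Hence

$$\|x_\alpha-x_0\|\le\rho,\qquad\|x_\alpha^\delta-x_\alpha\|\le\delta/\alpha.\tag{2.5}$$

A *root* is a number $\alpha>0$ with $x_\alpha^\delta\in U$ that satisfies (1.3).

The first estimate comes from the computation in the proof of [1, Lemma 3.5].

**Proposition 2.3.** *For $u\in U$, $h\in X$ and $\alpha>0$,*

$$\|(F'(u)+\alpha)^{-1}h-(A_0+\alpha)^{-1}h\|\le K_0\|u-x_0\|\,\|(A_0+\alpha)^{-1}h\|.$$

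*Proof.* With $v=(A_0+\alpha)^{-1}h$, the difference equals
$$(F'(u)+\alpha)^{-1}[A_0-F'(u)]v=(F'(u)+\alpha)^{-1}F'(u)\phi.$$
Now use (2.2). □

The second uses the path-lifting argument familiar from Hadamard's global inverse function theorem.

**Proposition 2.4.** *Let $\Gamma=2r(1+K_0r)/(r-\rho)$. For $u\in U$ and $\beta>0$,*

$$\|u-\hat x\|\le\Gamma\Big(b(\beta)+\big\|(A_0+\beta)^{-1}[F(u)+\beta(u-x_0)-y]\big\|\Big).$$

*Proof.* Put $h=F(u)+\beta(u-x_0)-y-\beta(\hat x-x_0)$. The continuous path
$$z(t)=R_\beta\big(y+\beta(\hat x-x_0)+th\big),\qquad0\le t\le1,$$
joins $\hat x$ to $u$. While it lies in $U$, the inverse function theorem gives $z'=(F'(z)+\beta)^{-1}h$. By Proposition 2.3 its speed is then at most
$$M:=(1+K_0r)\|(A_0+\beta)^{-1}h\|.$$
If the path stays in $U$, then $\|u-\hat x\|\le M$. Otherwise $r-\rho\le M$, and $\|u-\hat x\|\le2r\le2rM/(r-\rho)$. In both cases the claim follows from the triangle inequality. □

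## 3. Error estimates

### 3.1. A priori parameter choice

Proposition 2.4 with $u=x_\alpha$ and $\beta=\alpha$, together with (2.5), gives

$$\|x_\alpha^\delta-\hat x\|\le\Gamma b(\alpha)+\delta/\alpha.\tag{3.1}$$

So for every $q$ a suitable $\alpha$ achieves the order $\omega(\delta)$. Any loss of order is due to the rule (1.3).

### 3.2. A posteriori parameter choice

**Lemma 3.1.** *Whenever $x_\alpha^\delta\in U$,*

$$\Big(\frac\alpha{N+\alpha}\Big)^2\|F(x_0)-y^\delta\|\le d(\alpha)\le\delta+2\Gamma\alpha b(\alpha).\tag{3.2}$$

*For small $\delta$, the roots form a nonempty compact subset of $(\alpha_0,\infty)$, where $\alpha_0=2\delta/(r-\rho)$, and $d(\alpha_0)<c\delta$. Each root satisfies*

$$\delta/\alpha\le C\omega(\delta),\qquad\|x_\alpha^\delta-\hat x\|\le Cb(\alpha),\qquad\alpha\le C\sqrt\delta.\tag{3.3}$$

*Proof.* Write $z=x_\alpha^\delta$ and $h=F(z)-y^\delta=-\alpha(z-x_0)$. The lower bound in (3.2) follows from
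$$d(\alpha)\ge\frac{\alpha\|h\|}{N+\alpha},\qquad\|F(x_0)-y^\delta\|\le\Big(1+\frac N\alpha\Big)\|h\|.$$
For the upper bound, split $z-x_0=(z-\hat x)+(\hat x-x_0)$. By (2.2) and Proposition 2.3,
$$d(\alpha)\le\alpha\|z-\hat x\|+(1+K_0r)\alpha b(\alpha),$$
and (3.1) applies.

At a root, (3.2) gives $\delta/\alpha\le Cb(\alpha)$. With (3.1) this proves the second inequality in (3.3). It also proves the first, since $\delta/\alpha\le Cb(\beta)$ for $\beta\ge\alpha$, while $\delta/\alpha\le\delta/\beta$ for $\beta\le\alpha$.

Next, $F(x_0)\ne y$. Otherwise Proposition 2.4 with $u=x_0$ would give $\rho\le\Gamma b(\beta)$ for all $\beta>0$. For small $\delta$, the lower bound in (3.2) therefore gives the third inequality in (3.3), and shows that $d(\alpha)>c\delta$ for large $\alpha$.

For $\alpha\ge\alpha_0$ we have $x_\alpha^\delta\in U$ by (2.5). By the implicit function theorem $x_\alpha^\delta$ is $C^1$ in $\alpha$ there, so $d$ is continuous. For small $\delta$, (3.2) gives $d(\alpha_0)<c\delta$, and the first inequality in (3.3) excludes roots $\alpha\le\alpha_0$. The remaining assertions follow. □

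**Theorem 3.2.** *Let $\delta$ be small, let $\alpha$ be a root, and put $e=\|x_\alpha^\delta-\hat x\|$.*

1. *If $q<1$, then $e\le C\omega(\delta)$.*
2. *If $q=1$ and $e>0$, then $e\le C\omega(\delta/e^2)$.*
3. *For every $q$, $e\le C\omega\big(\delta+(\delta/\alpha)^{1+\nu}\big)$.*
4. *For every $q$, the smallest root satisfies $e\le C\omega(\delta)$.*

*Proof.* To prove $e\le C\omega(t)$, we must show $e\le C(b(\beta)+t/\beta)$ for all $\beta>0$. For $\beta\ge\alpha$ this follows from (3.3), so let $\beta<\alpha$. Keep $z$ and $h$ as above, and put

$$s=\delta/\alpha,\qquad\theta=1-\beta/\alpha,\qquad d_0=\|\alpha(A_0+\alpha)^{-1}h\|.$$

By (3.3), $s\to0$ as $\delta\to0$, uniformly over data and roots. We have $F(z)+\beta(z-x_0)-y=y^\delta-y+\theta h$. So Proposition 2.4 and (2.3) give

$$e\le\Gamma\big(b(\beta)+(\delta+d_0)/\beta\big).\tag{3.4}$$

Proposition 2.3 gives

$$(1-K_0\|z-x_0\|)\,d_0\le c\delta.\tag{3.5}$$

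(1) For small $\delta$ we have $K_0\|z-x_0\|\le q+K_0s\le(1+q)/2$. Hence $d_0\le C\delta$, and (3.4) applies.

(2) Since $e\le2r$, we have $\delta\le C\delta/e^2$. If $e\le4s$, then $e\le4\delta/\beta$ and we are done. Let $e>4s$. From $\langle F(z)-y,z-\hat x\rangle\ge0$ we obtain $\langle z-x_0,z-\hat x\rangle\le se$. Therefore

$$\|z-x_0\|^2=\rho^2-e^2+2\langle z-x_0,z-\hat x\rangle\le\rho^2-e^2/2.$$

As $K_0=1/\rho$, this gives $1-K_0\|z-x_0\|\ge e^2/(4\rho^2)$. By (3.5), $d_0\le C\delta/e^2$, and (3.4) applies.

(3) Let $w=-(F'(z)+\alpha)^{-1}h$, so that $\|w\|=cs$. The point $u=z+\theta w$ lies in $U$ for small $\delta$. We have
$$F(u)=F(z)+\theta F'(z)w+E,\qquad\|E\|\le L(cs)^{1+\nu}.$$
Substituting $F'(z)w=-h-\alpha w$ and $z-x_0=-h/\alpha$, we find

$$F(u)+\beta(u-x_0)-y=y^\delta-y-\theta(\alpha-\beta)w+E.$$

The right side has norm at most $(1+c)\delta+L(cs)^{1+\nu}$. Apply Proposition 2.4 to $u$, and note that $\|u-z\|\le c\delta/\beta$.

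(4) If $\beta<\alpha_0$, then $e\le2r\le C\delta/\beta$. Otherwise we argue as for Lepskii's balancing principle (cf. [5]). For $\beta\le t\le\alpha$, differentiation of (1.2) gives
$$\|\partial_tx_t^\delta\|=d(t)/t^2\le c\delta/t^2.$$
Hence $\|z-x_\beta^\delta\|\le c\delta/\beta$, and (3.1) at $\beta$ finishes the proof. □

**Remark 3.3.** Suppose that (1.4) holds for all $x,u\in U$. Then $u$ and $x_0$ may be interchanged in Proposition 2.3, which gives $d_0\le(1+Kr)c\delta$. By (3.4), every root satisfies $e\le C\omega(\delta)$, however large $K$ is.

We can now state the main result.

**Theorem 3.4.** *Let $0<p\le1$, $0\le\nu\le1$, $q>0$ and $c>1$. Put*

$$\gamma=\begin{cases}p,&q<1,\\[2pt]\min\big\{1,\frac{1+p}{1+\nu},3p\big\},&q=1,\\[2pt]\min\big\{1,\frac{1+p}{1+\nu}\big\},&q>1.\end{cases}$$

(a) *If Assumption 2.1 holds with $K_0\rho=q$ and $\hat x-x_0\in R(A_0^p)$, then for small $\delta$ every root satisfies*
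$$\|x_\alpha^\delta-\hat x\|\le C\delta^{p/(1+\gamma)}.$$

(b) *Let $\kappa$ be any positive function with $\kappa(\delta)\to0$ as $\delta\to0$. There are a problem in $\ell^2$ satisfying the hypotheses of* (a), *and noise levels $\delta_n\to0$, such that for the data $y^{\delta_n}=y$ the largest root satisfies*
$$\|x_\alpha^{\delta_n}-\hat x\|\ge\kappa(\delta_n)\,\delta_n^{p/(1+\gamma)}.$$
*In this problem every $F'(u)$ is compact, and $A_0$ is self-adjoint and injective.*

*Proof of* (a). We may assume $e>0$. For $q<1$, use Theorem 3.2(1) and (2.4).

For every $q$, (3.3) and (2.4) give $e\le C\alpha^p\le C\delta^{p/2}$. They also give $\delta/\alpha\le C\delta e^{-1/p}$, so Theorem 3.2(3) yields

$$e^{(1+p)/p}\le C\big(\delta+\delta^{1+\nu}e^{-(1+\nu)/p}\big).$$

Thus either $e\le C\delta^{p/(1+p)}$, or $e\le C\delta^{p/(1+\gamma')}$ with $\gamma'=(1+p)/(1+\nu)$. Since $\gamma'\ge p$, the latter bound holds in both cases.

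For $q=1$, Theorem 3.2(2) gives in addition $e^{(1+p)/p}\le C\delta/e^2$, that is, $e\le C\delta^{p/(1+3p)}$. Taking the best available bound proves (a). □

Part (b) is proved in Example 4.2.

## 4. Examples

Let $X=\ell^2$, $x_0=0$ and $r=2$, and take $y^\delta=y$. Let $P_n$ be the orthogonal projection onto the first $n-1$ coordinates. Fix numbers

$$0<p<\gamma\le\min\Big\{1,\frac{1+p}{1+\nu}\Big\},\qquad0<\eta\le1,$$

and put $\eta_n=2^{-n}\eta$. Starting from $\lambda_1=\sigma_1=\epsilon_1=1$, we choose $\lambda_2,\lambda_3,\dots>0$ successively and set

$$\sigma_n=2^{1-n}\lambda_n^p,\qquad B_n=4^{n+5}/\epsilon_{n-1},\qquad\epsilon_n=B_n\lambda_n^{\gamma-p}.$$

Since $0<\gamma-p<1$, every sufficiently small $\lambda_n$ satisfies

$$\sigma_n\le\eta_n\lambda_{n-1},\qquad32\lambda_n/\lambda_{n-1}\le\epsilon_n\le\epsilon_{n-1}/4,\tag{4.1}$$

and we require this for $n\ge2$. In particular $\sum_{n\ge2}\sigma_n\le\eta/2$. Moreover,

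$$\sigma_n^2\le4^{-n-5}\epsilon_n\epsilon_{n-1}\qquad\text{if }\gamma\le3p.\tag{4.2}$$

In this section $C$ is independent of $n$, $\eta$ and the $\lambda_k$. Constants $C_n$ may depend on $n,\eta,\lambda_1,\dots,\lambda_{n-1}$, but not on $\lambda_n,\lambda_{n+1},\dots$.

Let $A=\operatorname{diag}(\lambda_n)$ and $\hat x=(\sigma_n)_n$. Then $\hat x\in R(A^p)$ and $1\le\rho\le1+\eta/2$. Our operators have the form

$$F(u)_n=\lambda_n\,[f(u_n)+g_n(u)],\qquad y=F(\hat x),$$

where $f(t)=t$ or $f(t)=t+t^3/24$, and $g_1=0$. For $n\ge2$, the function $g_n$ is smooth, depends only on $u_1,\dots,u_n$, and vanishes near $0$. With $m_n=\partial_ng_n$, it will satisfy on $U$

$$|g_n|\le\frac{\sigma_n}8,\quad0\le m_n\le\frac1{\epsilon_n},\quad\|P_n\nabla g_n\|\le\sigma_n(1+m_n),\quad\|\nabla^2g_n\|\le\frac C{\sigma_n\epsilon_n^2}.\tag{4.3}$$

Put $D_n=f'(u_n)+m_n\ge1$ and $s_n=P_n\nabla g_n/D_n$. Then $s_1=0$, $\|s_n\|\le\sigma_n$, and

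$$(F'(u)w)_n=\lambda_nD_n\big(w_n+\langle s_n,w\rangle\big).\tag{4.4}$$

**Lemma 4.1.** *Suppose that (4.3) holds.*

(a) *$F$ satisfies parts (1) and (3) of Assumption 2.1, every $F'(u)$ is compact, and $F'(0)=A$.*

(b) *For $u\in U$ and $v\in X$, the equation $[A-F'(u)]v=F'(u)\phi$ has a solution with*
$$|\phi_n|\le(1-1/D_n)|v_n|+2\|s_n\|\,\|P_nv\|.$$

(c) *For $n\ge2$ and $z=x_\alpha$,*
$$\|P_n(z-\hat x)\|\le8\alpha/\lambda_{n-1},\qquad(\lambda_n+\alpha)|z_n|\le\tfrac43\lambda_n\sigma_n.$$

(d) *If $n\ge2$, $\alpha\le4\lambda_n$ and $m_n(x_\alpha)\ge\eta_n/(4\epsilon_n)$, then $d(\alpha)\le C_n\lambda_n^{1+\gamma}$.*

*Proof.* (a) The map $u\mapsto(\lambda_nf(u_n))_n$ has a compact derivative, which is Lipschitz in $u\in U$. By (4.3),
$$\lambda_n\|\nabla g_n\|\le3\lambda_n/\epsilon_n\le3/B_n.$$
Interpolating with the bound for $\nabla^2g_n$, we see that the $\nu$-Hölder seminorm of $\lambda_n\nabla g_n$ is at most

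$$C\lambda_n\epsilon_n^{-1-\nu}\sigma_n^{-\nu}\le C2^nB_n^{-1}\lambda_n^{1+p-(1+\nu)\gamma}\le C2^{-n}.$$

These bounds are summable, which proves the regularity and compactness claims. Clearly $F'(0)=A$.

For $n\ge2$ we have $\lambda_nD_n\le1$ and $\|P_nw\|^2\le\langle Aw,w\rangle/\lambda_{n-1}$. So (4.4) and (4.1) give

$$\langle F'(u)w,w\rangle\ge\frac12\sum_n\lambda_nD_nw_n^2-\frac12\sum_{n\ge2}\sigma_n^2\|P_nw\|^2\ge\frac14\langle Aw,w\rangle.\tag{4.5}$$

Hence $F$ is monotone.

(b) The operator $Sw=(\langle s_n,w\rangle)_n$ is lower triangular, and $\|S\|\le1/2$. Let $w=(I+S)^{-1}(v_n/D_n)_n$. Then $F'(u)w=Av$ and $\|P_nw\|\le2\|P_nv\|$. Take $\phi=w-v$. Its coordinates are $-(1-1/D_n)v_n-\langle s_n,w\rangle$.

(c) We have $P_nF(u)=P_nF(P_nu)$. By (4.5), this map is strongly monotone on $U\cap P_nX$ with constant $\lambda_{n-1}/4$. Since $\|F(z)-y\|=\alpha\|z\|\le2\alpha$, the first bound follows. The second follows from
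$$\lambda_nf(z_n)+\alpha z_n=\lambda_n[f(\sigma_n)+g_n(\hat x)-g_n(z)]$$
and (4.3).

(d) Let $z=x_\alpha$ and $w=(F'(z)+\alpha)^{-1}z$, so that $d(\alpha)=\alpha^2\|w\|$. Triangularity and (4.5) give $\|P_nw\|\le8/\lambda_{n-1}$. For $k\ge n$, (4.4) and (c) give

$$|w_k|\le\frac{2\sigma_k}{\lambda_kD_k+\alpha}+\sigma_k\|w\|.$$

By (4.1), $\sum_{k\ge n}\sigma_k\le1/2$ and $\sum_{k>n}2\sigma_k\le\lambda_n$. Therefore

$$\frac12\|w\|\le\frac8{\lambda_{n-1}}+\frac{8\sigma_n\epsilon_n}{\eta_n\lambda_n}+\frac{\lambda_n}\alpha.$$

Hence $d(\alpha)\le C_n(\lambda_n^2+\lambda_n\sigma_n\epsilon_n)\le C_n\lambda_n^{1+\gamma}$. □

Fix a smooth odd function $\zeta$ with $0\le\zeta'\le1$, $\zeta'(0)=1$, and $\zeta'=0$ outside $[-1/8,1/8]$. Put $\zeta_*=\zeta(1/8)\in(0,1/8]$.

**Example 4.2 (proof of Theorem 3.4(b)).** First let $q\ge1$ and $p<1$, and take $\gamma$ from Theorem 3.4. Then $\gamma>p$. Let $\eta=1$ if $q=1$, and $\eta=\min\{1,(q-1)/5\}$ if $q>1$.

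Choose a smooth $\chi$ with $0\le\chi'\le8$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. For $n\ge2$ define

$$\ell_n(u)=\frac{\langle u,P_n\hat x\rangle}{\|P_n\hat x\|^2},\qquad\tau_n(\ell)=\epsilon_n+\sqrt{\epsilon_n^2+4(1-\ell)^2},\qquad a_n=\frac{1+\zeta_*}2\,\sigma_n.$$

Take $f(t)=t$ and

$$g_n(u)=\sigma_n\chi(\ell)\,\zeta(\xi),\qquad\ell=\ell_n(u),\quad\xi=\frac{u_n-a_n}{\sigma_n\tau_n(\ell)}.$$

*Step 1: verification of (4.3).* We have $\|\nabla\ell_n\|\le1$, $\tau_n\ge2\epsilon_n$, $|\tau_n'|\le2$ and $|\tau_n''|\le4/\epsilon_n$. Also

$$m_n=\chi\,\zeta'(\xi)/\tau_n,\qquad\partial_\ell g_n=\sigma_n\big(\chi'\zeta(\xi)-\xi\tau_n'm_n\big).$$

The derivatives of $\zeta$ vanish unless $|\xi|\le1/8$. On that set, $\|\nabla\xi\|\le C/(\sigma_n\epsilon_n)$ and $\|\nabla^2\xi\|\le C/(\sigma_n\epsilon_n^2)$. All four bounds follow.

*Step 2: the center-type condition holds with $K_0=q/\rho$.* Let $J=\|u\|/\rho$, and take $\phi$ from Lemma 4.1(b). Then $\phi_1=0$, and $\phi_n=0$ if $\ell=\ell_n(u)\le1/2$.

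Suppose that $\ell>1/2$. From $\tau_n\ge\epsilon_n+2|1-\ell|$ we get $\ell(1+\tau_n)\ge1+\epsilon_n/2$. Since $m_n\le1/\tau_n$,

$$1-\frac1{D_n}\le\frac1{1+\tau_n}\le\frac\ell{1+\epsilon_n/2}.$$

Furthermore $\rho^2-\|P_n\hat x\|^2\le2\sigma_n^2$, so $\ell\le\|u\|/\|P_n\hat x\|\le(1+\sigma_n^2)J$. In particular $J>1/4$. Thus in all cases

$$|\phi_n|\le J\Big(\frac{1+\sigma_n^2}{1+\epsilon_n/2}\,|v_n|+8\sigma_n\|P_nv\|\Big)\qquad(n\ge2).\tag{4.6}$$

If $q>1$, this gives $\|\phi\|\le J\big(1+9\sum_{n\ge2}\sigma_n\big)\|v\|\le qJ\|v\|$, as required.

If $q=1$, then (4.2) applies, and the coefficient of $|v_n|$ inside the brackets is at most $1-\epsilon_n/4$. We use the convexity inequality
$$((1-t)a+a')^2\le(1-t)a^2+a'^2/t$$
with $t=\epsilon_n/4$. Since $\epsilon_{n-1}\|P_nv\|^2\le\sum_k\epsilon_kv_k^2$, we obtain

$$\phi_n^2\le J^2\Big[\Big(1-\frac{\epsilon_n}4\Big)v_n^2+4^{-n-1}\sum_{k\ge1}\epsilon_kv_k^2\Big].$$

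Summing over $n\ge2$ gives $\|\phi\|\le J\|v\|$.

*Step 3: a large root.* At $\hat x$ we have $\ell=1$ and $\xi>1/8$, so $g_n(\hat x)=\sigma_n\zeta_*$. The $n$-th coordinate of the equation for $z=x_\alpha$ is therefore

$$(1+\alpha/\lambda_n)z_n+g_n(z)=2a_n.$$

Since $g_n(z)(z_n-a_n)\ge0$, it follows that $z_n=a_n$ for $\alpha=\lambda_n$, and $z_n\le a_n$ for $\alpha\ge\lambda_n$. Hence

$$\|x_\alpha-\hat x\|\ge\sigma_n/4\qquad(\alpha\ge\lambda_n).\tag{4.7}$$

For $\alpha=\lambda_n$, Lemma 4.1(c) and (4.1) give $|1-\ell_n(z)|\le\epsilon_n\le1/4$. So at this point $\chi=1$, $\xi=0$ and $\tau_n\le4\epsilon_n$, whence $m_n\ge1/(4\epsilon_n)$. By Lemma 4.1(d),

$$d(\lambda_n)\le\delta_n:=C_n\lambda_n^{1+\gamma}.\tag{4.8}$$

Because $C_n$ is known before $\lambda_n$ is chosen, we may also require

$$\delta_n\le1/n,\qquad\kappa(\delta_n)\le2^{-n-1}C_n^{-p/(1+\gamma)}.$$

For large $n$, (4.8), the lower bound in (3.2) and continuity of $d$ show that the largest root at noise level $\delta_n$ exceeds $\lambda_n$. By (4.7), its error is at least

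$$2^{-n-1}\lambda_n^p=2^{-n-1}(\delta_n/C_n)^{p/(1+\gamma)}\ge\kappa(\delta_n)\,\delta_n^{p/(1+\gamma)}.$$

*Step 4: the cases $q<1$ or $p=1$.* Here $\gamma=p$. Take $F=A$, with $\lambda_n$ decreasing to $0$ and $\sigma_n=2^{1-n}\lambda_n^p$. Assumption 2.1 holds for every $K_0$ and $\nu$, and (4.7) is immediate. Moreover,

$$d(\lambda_n)\le\sum_k\frac{\lambda_n^2\lambda_k\sigma_k}{(\lambda_k+\lambda_n)^2}\le\frac{2\lambda_n^2}{\lambda_{n-1}}+2\lambda_n\sigma_n\le C_n\lambda_n^{1+p}.$$

This is (4.8), and we conclude as in Step 3. □

The next example shows that adding (2.1) does not allow a threshold larger than $1$.

**Example 4.3.** *Let $q>1$ and $0<p<1$. There is a problem satisfying Assumption 2.1 with $\nu=1$ and $K_0\rho=q$, inequality (2.1), and the source condition $\hat x-x_0=\varphi(A_0)v$ with $\varphi(\lambda)=2\lambda^p$ and $\|v\|\le1$, for which*

$$\delta_n^{-p/(1+p)}\,\|x_{\alpha_n}^{\delta_n}-\hat x\|\to\infty$$

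*along some noise levels $\delta_n\to0$ and corresponding roots $\alpha_n$.*

*Proof.* Take $\nu=1$ and $\gamma=\min\{3p,(1+p)/2\}>p$, so that (4.2) holds. The source condition holds with $v=(2^{-n})_n$.

Choose $\ell_0$ with $\max\{1/2,1/q\}<\ell_0<1$. Let $\chi$ now be smooth and nondecreasing, equal to $0$ on $(-\infty,\ell_0]$ and to $1$ on $[(1+\ell_0)/2,\infty)$. Put $\Theta(t)=t^2\chi(t)$ and $Z=\zeta+\zeta_*$. Take $f(t)=t+t^3/24$ and, for $n\ge2$,

$$g_n(u)=\eta_n\sigma_n\Theta(u_1)Z(\xi),\qquad\xi=\frac{u_n/u_1-\sigma_n/2}{\sigma_n\epsilon_n},$$

with $g_n=0$ for $u_1\le\ell_0$. Then

$$m_n=\frac{\eta_n}{\epsilon_n}u_1\chi(u_1)\zeta'(\xi),\qquad h_n:=\partial_1g_n=\eta_n\sigma_n\Theta'(u_1)Z(\xi)-\frac{u_n}{u_1}m_n.$$

Where $m_n\ne0$ we have $0<u_n/u_1\le\sigma_n$. For $u_1\ge\ell_0$, the first and second derivatives of $\xi$ are at most $C/(\sigma_n\epsilon_n)$. So (4.3) holds if $\eta$ is small.

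*The center-type condition.* Let $K_0=q/\rho$. If $u_1\le\ell_0$, then $s_n=0$ and $1-1/D_n\le u_n^2/8\le K_0\|u\|$ for all $n$. If $u_1>\ell_0$, Lemma 4.1(b) gives $\|\phi\|\le(1+\eta)\|v\|$. This is at most $K_0\|u\|\,\|v\|$ once $(1+\eta)^2\le q\ell_0$.

*Inequality (2.1).* Let a dot denote the radial derivative, that is, the derivative at $t=1$ of the value at $tu$. Since $\xi$ is constant on rays,

$$\dot D_n=\frac{u_n^2}4+\dot m_n,\qquad m_n\le\dot m_n\le\frac{C\eta_n}{\epsilon_n},\qquad|h_n|+|\dot h_n|\le C\sigma_n(\eta_n+\dot m_n).$$

Let $v$ have finite support, and put $w=Av$. The first coordinate of $F'(u)^*v$ is $Y=D_1w_1+\sum_{n\ge2}h_nw_n$, and the others are $D_nw_n$. With $\mu=\dot D_1/D_1\in[0,1]$, the radial derivative of $\frac12\|F'(u)^*v\|^2$ is

$$\mu Y^2+Y\sum_{n\ge2}(\dot h_n-\mu h_n)w_n+\sum_{n\ge2}D_n\dot D_nw_n^2.\tag{4.9}$$

We claim that (4.9) is nonnegative. For $u_1\le\ell_0$ the middle sum vanishes, so let $u_1>\ell_0$. Then $\mu\ge1/24$.

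If $\dot h_n-\mu h_n\ne0$, then $\xi\ge-1/8$. Hence $u_n\ge\sigma_n/8$ and $\dot D_n\ge\sigma_n^2/256+\dot m_n$. For these $n$, (4.2) gives

$$\frac{(\dot h_n-\mu h_n)^2}{D_n\dot D_n}\le C(\eta_n^2+\sigma_n^2\dot m_n)\le C\eta_n.$$

For small $\eta$ the sum of these quotients is at most $4\mu$. The claim then follows from the Cauchy–Schwarz inequality.

By density and monotonicity, for all $v\in X$ and $0\le t\le1$,

$$\|F'(tu)^*v\|\le\|F'(u)^*v\|\le\|(F'(u)^*+\alpha)v\|.$$

Taking adjoints gives (2.1).

*The roots.* Let $z=x_\alpha$ with $0<\alpha\le4\lambda_n$. The equation $f(z_1)+\alpha z_1=f(1)$ and Lemma 4.1(c) give $1-\epsilon_n\le z_1\le1$. So $\chi(z_1)=1$ for large $n$.

By Lemma 4.1(c), $z_n/z_1$ tends to $\sigma_n$ as $\alpha\to0$, and is less than $\sigma_n/2$ at $\alpha=4\lambda_n$. Hence $z_n/z_1=\sigma_n/2$ for some $\alpha_n\in(0,4\lambda_n)$. At this parameter,
$$m_n\ge\frac{3\eta_n}{4\epsilon_n},\qquad\|z-\hat x\|\ge\frac{\sigma_n}2.$$

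Put $\delta_n=d(\alpha_n)/c>0$, so that $\alpha_n$ is a root. Lemma 4.1(d) gives $\delta_n\le C_n\lambda_n^{1+\gamma}$. Therefore

$$\delta_n^{-p/(1+p)}\|z-\hat x\|\ge2^{-n}C_n^{-p/(1+p)}\lambda_n^{-p(\gamma-p)/(1+p)}.$$

Choose each $\lambda_n$ so small that the right side exceeds $n$ and $C_n\lambda_n^{1+\gamma}\le1/n$. □

**Remark 4.4.** For operators with a bounded continuous derivative, Theorem 3.2(1) and Example 4.3 show that the order of convergence in [1, Theorem 3.9] holds with $2/9$ replaced by $1$, and with no larger number. The exact exponents for $q\ge1$ in Theorem 3.4 refer to the class without (2.1). We have not determined them under (2.1).

**Remark 4.5.** In practice one often decreases $\alpha$ along a geometric sequence and stops when $d(\alpha)\le c\delta$ for the first time. In Example 4.2 the numbers $\lambda_n$, $n\ge2$, can be taken from that sequence. The search then stops at some $\alpha\ge\lambda_n$ by (4.8). So, by (4.7), the lower bound of Theorem 3.4(b) applies to this procedure as well.

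## References

[1] I.K. Argyros and S. George, Expanding the applicability of Lavrentiev regularization methods for ill-posed equations under general source condition, Nonlinear Funct. Anal. Appl., 19 (2014), 177–192.

[2] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[3] R.I. Boţ and B. Hofmann, Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space, Inverse Problems, 32 (2016), 125003.

[4] S. George, J. Padikkal, K. Remesh and I.K. Argyros, A new parameter choice strategy for Lavrentiev regularization method for nonlinear ill-posed equations, Mathematics, 10 (2022), 3365.

[5] B. Hofmann, B. Kaltenbacher and E. Resmerita, Lavrentiev's regularization method in Hilbert spaces revisited, Inverse Probl. Imaging, 10 (2016), 741–764.

[6] P. Mahale and M.T. Nair, Lavrentiev regularization of nonlinear ill-posed equations under general source condition, J. Nonlinear Anal. Optim., 4 (2013), 193–204.

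[7] M.T. Nair and U. Tautenhahn, Lavrentiev regularization for linear ill-posed problems under general source conditions, Z. Anal. Anwendungen, 23 (2004), 167–185.

[8] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, SIAM J. Numer. Anal., 55 (2017), 1315–1329; arXiv:1607.04879.

[9] A. Singh and H. Sharma, A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems, arXiv:2610.26966 (2026).

[10] U. Tautenhahn, On the method of Lavrentiev regularization for nonlinear ill-posed problems, Inverse Problems, 18 (2002), 191–207.
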